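\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\CL}{CL}

\title{How Large Must a Semidefinite Relaxation Be\\ to Warm-Start Newton's Method?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid methods in polynomial optimization solve a semidefinite relaxation and pass its solution to Newton's method on the KKT equations. We determine the worst-case size of the relaxation, up to a constant factor in the exponent. The feasible set is a fixed compact subset of $\R^n$, the cost is linear and varies, and $\kappa$ bounds a local condition number at the global minimizer, which is assumed unique.

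There is one relaxation of size $O(\kappa^{27n})$ whose exact solution, for every such cost, passes Smale's $\alpha$-test and leads to the global minimizer, however close the other local minima are in value. On some feasible set, already for bounded $\kappa$, no order of the moment hierarchy has this property and no semidefinite relaxation is exact. Conversely, for every large $n$ we give an explicit feasible set on which every semidefinite relaxation needs size $\kappa^{\Omega(n)}$ as $\kappa\to\infty$, even if Newton's method is only asked to converge. The proof constructs a convex semialgebraic set in $\R^n$ whose semidefinite approximations need size $\eps^{-\Omega(n)}$ as the error $\eps$ tends to zero. This is the largest possible order in dimension $n$.
\end{abstract}

\section{Introduction}

\subsection{Context: semidefinite relaxations as a first phase}

We study polynomial optimization problems with fixed constraints and a varying linear cost:
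\begin{equation}\label{eq:pop}
f^\star(c)=\min_{x\in K}c^\top x,\qquad
K=\{x\in\R^n: g_i(x)\ge0\ (i\in\mathcal I),\ g_j(x)=0\ (j\in\mathcal E)\}.
\end{equation}
The set $K$ is nonempty and compact, and the constraints have degree at most $d$. A linear space of polynomial objectives takes this form after adding one variable per basis polynomial. Such variables are counted in $n$.

Aspman, Bareilles, Kungurtsev, Mare\v cek and Tak\'a\v c \cite{ABKMT} proposed a hybrid method for these problems. It extracts a point from a moment relaxation, estimates the active constraints, and switches to Newton's method once Smale's $\alpha$-test succeeds. They prove that the switch eventually occurs at a unique nondegenerate minimizer, but give no bound on the order of the relaxation.

The appeal of the method is that the relaxation need not solve the problem. It only has to reach the basin of Newton's method. This raises two questions. Does the conditioning of the minimizer, which controls that basin, also control the size of the relaxation? And can the relaxation be much smaller than a grid on $K$? We answer both for the class of \emph{all} semidefinite relaxations.

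\begin{example}[Two components]\label{ex:two}
Let $K_0$ be defined, in variables $u\in\R^4$, $s$ and $(t_\nu)$, by
\[
1-\|u\|^2\ge0,\qquad s^2-s=0,\qquad t_\nu-su^\nu=0\quad(1\le|\nu|\le6).
\]
For a polynomial $P(u)$ of degree at most six, the expression $(1-s)u_1+s(P(u)-1)$ defines a linear cost $c_P$. If $P>0$ on the unit ball, the unique minimizer is $(u,s,t)=(-e_1,0,0)$, with value $-1$. Near this point the problem does not depend on $P$. The only difficulty is to choose the right component.
\end{example}

\subsection{Relaxation order and semidefinite size}

\paragraph{The moment hierarchy}
Under the archimedean condition, Lasserre's hierarchy \cite{Las} converges, and generically it does so finitely \cite{Nie}. Its worst-case error at order $r$ under the linear independence constraint qualification (LICQ) is $\Theta(r^{-4})$ \cite{BGH}. Bounds on the exact order are given in \cite{Quant}, which also observes that local data at the minimizers do not suffice for such bounds. For the average case, see \cite{BKS}. These results concern the optimal value of one hierarchy.

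\paragraph{Arbitrary relaxations}
Scheiderer \cite{Sch} disproved the conjecture of Helton and Nie \cite{HN} that every convex semialgebraic set has a semidefinite representation. This does not exclude small approximate representations. A Euclidean ball, for instance, has no linear representation, but has approximate ones of size $O(\log(1/\eps))$ \cite{BTN}. Strong lower bounds on semidefinite size began with \cite{LRS}. They are now exponential for several combinatorial problems \cite{OAI,KL,BI}; see also \cite{GHR} for separable states. Those bounds let the dimension grow, and they constrain the optimal value. Here the feasible set is fixed and nothing is required of the value.

\subsection{Contributions and outline}

The answer to the first question is yes, provided that one leaves the moment hierarchy. The answer to the second is no in the worst case. The precise statements are Proposition~\ref{prop:fail} and Theorem~\ref{th:main}.

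\begin{theorem}[Main result, informal version]
Consider all costs in \eqref{eq:pop} with a unique minimizer of local condition number at most $\kappa$.
\begin{enumerate}
\item For every $K$, one semidefinite relaxation of size $O(\kappa^{27n})$, solved exactly and followed by Newton's method, solves all of them. Convergence is quadratic from the first step.
\item For $K_0$ and a fixed $\kappa$, no order of the moment hierarchy does this, and no semidefinite relaxation has the correct value for all these costs.
\item For every large $n$ there is an explicit $K\subset\R^n$ for which size $\kappa^{\Omega(n)}$ is necessary as $\kappa\to\infty$. This holds even if Newton's method may start from any multiplier and converge at any speed.
\end{enumerate}
\end{theorem}

Item 3 rests on Theorem~\ref{th:approx}, which gives a convex semialgebraic set in $\R^n$ whose semidefinite $\eps$-approximations need size $\eps^{-\Omega(n)}$, for fixed large $n$ and small $\eps$. Every convex body in $\R^n$ is within $\eps$ of a polytope with $O(\eps^{-(n-1)/2})$ facets \cite{Dud}. For this set, then, lifting and matrix inequalities save at most a constant factor in the exponent.

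Section~\ref{sec:def} sets up the model. Section~\ref{sec:fail} proves item 2, and Section~\ref{sec:up} builds the relaxation for item 1. Section~\ref{sec:approx} constructs the hard convex set. Section~\ref{sec:main} adds a trap for Newton's method and completes the proof.

\paragraph{Notations}
The symbol $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\mathbb B$ is the closed unit ball. The letter $C$ denotes positive constants that may change from line to line. They may depend on the polynomials defining the set under study, but not on the cost, the relaxation, $\kappa$ or $\eps$. We abbreviate ``sum of squares'' to SOS. The Choi--Lam form
\[
\CL(v)=v_1^4+v_2^2v_3^2+v_3^2v_4^2+v_4^2v_2^2-4v_1v_2v_3v_4
\]
is nonnegative and is not SOS \cite{CL}.

\section{Relaxations, conditioning and point estimation}\label{sec:def}

This section defines the complexity measures and recalls two standard tools.

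\begin{definition}[Size]
A \emph{semidefinite set of size $N$} is a set $R=\{x:\mathbf A(x,x')\succeq0\text{ for some }x'\}$, where $\mathbf A$ is an affine map into symmetric $N\times N$ matrices. It is a \emph{relaxation} of $K$ if $K\subset R$.
\end{definition}

Let $\|c\|=1$, and suppose that \eqref{eq:pop} has a unique minimizer $x^\star$. Let $G$ list the equality constraints and the inequalities active at $x^\star$, and let $J$ be its Jacobian. As in \cite{ABKMT}, Newton's method is the iteration $z\mapsto z-DF_c(z)^{-1}F_c(z)$ for the reduced KKT system
\[
F_c(x,\lambda)=\bigl(c-J(x)^\top\lambda,\ G(x)\bigr).
\]
The least-squares multiplier $\lambda(x)$ minimizes $\|c-J(x)^\top\lambda\|$.

\begin{definition}[Local condition number]
If $F_c$ has a zero $z^\star=(x^\star,\lambda^\star)$ with invertible derivative, put
\[
\kappa(c)=\max\Bigl\{1,\ \|\lambda^\star\|,\ \|DF_c(z^\star)^{-1}\|,\ \max_{i\text{ inactive}}1/g_i(x^\star)\Bigr\}.
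\]
Otherwise, or if the minimizer is not unique, put $\kappa(c)=\infty$. For any $c\ne0$, put $\kappa(c)=\kappa(c/\|c\|)$.
\end{definition}

Rescaling the cost and the starting multiplier together does not change the primal Newton iterates. Note that $\kappa(c)$ carries no quantitative information on other local minimizers.

\begin{proposition}[Smale's $\alpha$-test {\cite[Ch.~8]{BCSS}}]\label{prop:alpha}
For a square polynomial system $F$ with $DF(z)$ invertible, let
\[
\beta=\|DF(z)^{-1}F(z)\|,\qquad
\gamma=\sup_{k\ge2}\Bigl\|\frac{DF(z)^{-1}D^kF(z)}{k!}\Bigr\|^{1/(k-1)}.
\]
There is a universal $\alpha_0>0$ such that, if $\beta\gamma\le\alpha_0$, the Newton iterates from $z$ satisfy $\|z_k-z'\|\le2^{1-2^k}\|z-z'\|$ for a zero $z'$ with $\|z-z'\|\le2\beta$.
\end{proposition}

\begin{definition}[Warm-start complexity]
Let $N_{\rm cv}(K,\kappa)$ be the least size of a relaxation $R$ with the following property. For every unit $c$ with $\kappa(c)\le\kappa$, there are a minimizer $\hat x$ of $c^\top x$ on $R$ and a multiplier $\hat\lambda$ such that the Newton iterates from $(\hat x,\hat\lambda)$ are defined and $x_k\to x^\star$.

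Let $N_\alpha(K,\kappa)$ be the least size if we require more: \emph{every} minimizer $\hat x$ gives the correct active set as $\{i\in\mathcal I:g_i(\hat x)\le1/(2\kappa)\}$, and $(\hat x,\lambda(\hat x))$ passes the $\alpha$-test with $z'=z^\star$.
\end{definition}

Thus $N_{\rm cv}\le N_\alpha$. We bound the first from below and the second from above.

\begin{lemma}[Signed quadrature]\label{lem:signed}
Let $P$ be a polynomial that is not SOS, and let $2k\ge\deg P$. There are finitely many points $v_i$ and real weights $a_i$ with $\sum a_i=1$, $\sum a_iP(v_i)<0$, and $\sum a_iq(v_i)^2>0$ for every nonzero polynomial $q$ of degree at most $k$.
\end{lemma}

\begin{proof}
The SOS cone in degree at most $2k$ is closed, so a linear functional is nonnegative on it and negative at $P$. Add a small multiple of integration against a Gaussian, and normalize. Every functional on this space is a linear combination of point evaluations.
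\end{proof}

\section{Limits of exact relaxations and of the moment hierarchy}\label{sec:fail}

We now show that Example~\ref{ex:two} defeats the usual approaches.

The order-$r$ moment relaxation minimizes $L(c^\top x)$ over functionals $L$ on polynomials of degree at most $2r$. Its constraints are $L(1)=1$, $L(q^2)\ge0$, $L(g_iq^2)\ge0$ and $L(g_jqq')=0$. Here $q,q'$ have degree at most $r-\lceil\deg g/2\rceil$, where $g$ is the accompanying factor. The extracted point is $(L(x_1),\dots,L(x_n))$. For $K_0$ the first admissible order is four.

\begin{proposition}[Failure at bounded condition number]\label{prop:fail}
There is $\kappa_0$ such that the following hold for $K_0$.
\begin{enumerate}
\item No semidefinite relaxation has value $f^\star(c)$ for all $c$ with $\kappa(c)\le\kappa_0$.
\item For every $r\ge4$ there is $c$ with $\kappa(c)\le\kappa_0$ such that Newton's method does not converge to $x^\star$ from any point extracted from an optimal, or sufficiently near-optimal, solution of the order-$r$ relaxation. This holds for every starting multiplier.
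\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal B$ be the set of $P$ of degree at most six with coefficients in $[-6,6]$. For every $P$, the point $(-e_1,0,0)$ is a nondegenerate local minimizer satisfying LICQ. By compactness of $\mathcal B$, there is $\kappa_0$ with $\kappa(c_P)\le\kappa_0$ whenever $P\in\mathcal B$ is positive on $\mathbb B$.

\emph{Item 1.} We use two known facts. The affine functions that are nonnegative on a semidefinite set form a semidefinite set \cite{GN}. The convex hull of $\{(u^\nu)_{1\le|\nu|\le6}:u\in\mathbb B\subset\R^4\}$ is not a semidefinite set \cite{Sch}.

If $R$ were exact for all the costs above, then by continuity
\[
\{P\in\mathcal B:P\ge0\text{ on }\mathbb B\}=\{P\in\mathcal B:c_P^\top x\ge-1\text{ on }R\}.
\]
The first fact makes this set semidefinite. A second application makes the convex hull above semidefinite, a contradiction.

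\emph{Item 2.} Put $\varrho=\|u\|^2$ and $M=\CL+\varrho^3$. This polynomial is not SOS, since its lowest homogeneous part is not. On the other hand,
\[
M+1=(\CL+\varrho^2)+\varrho(\varrho-1)^2+(\varrho^2-\varrho+1)
\]
is SOS. Let $b\in(0,1]$ be the least number with $M+b$ SOS, and take $P(u)=\delta^6(M(u/\delta)+b/4)$ with $0<\delta\le1$. Then $P\in\mathcal B$ and $P>0$.

The polynomial $P+\frac34b\delta^6$ is a sum of squares of cubics, and $2(1+u_1)=\|u+e_1\|^2+1-\|u\|^2$. Using $s^2=s$, we find that every feasible $L$ satisfies
\begin{equation}\label{eq:ghost}
L(c_P^\top x)+1\ge-\tfrac34b\delta^6L(s).
\end{equation}
Apply Lemma~\ref{lem:signed} to $M+0.95b$ with $k=6r$. Put weight $a_i$ at the point $u=\delta v_i$, $s=1$, $t_\nu=u^\nu$. By strict positivity on squares, the resulting functional is feasible when $\delta$ is small. Its value is less than $-1-0.7b\delta^6$.

By \eqref{eq:ghost}, every solution that is near enough to optimal has $L(s)>0.9$. The row $s^2-s$ of the KKT system gives $s_{k+1}=s_k^2/(2s_k-1)$. Hence $s_k\ge1$ for all $k\ge1$, whereas $s^\star=0$.
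\end{proof}

\section{A relaxation that reaches the Newton basin}\label{sec:up}

In Proposition~\ref{prop:fail}, a small error near a degenerate competitor selects the wrong component. In this section we compensate for such errors by pushing the well-conditioned minimizers slightly outward.

\begin{theorem}[Locating without a gap]\label{th:locate}
For $\kappa\ge1$ and $0<\eta\le1$, there is a semidefinite set $R$ of size at most $C\kappa^{21n}\eta^{-n}$ with $K\subset R\subset\conv K+\eta\mathbb B$ and the following property. For every unit $c$ with $\kappa(c)\le\kappa$, the unique minimizer of $c^\top x$ on $R$ is $x^\star(c)-\eta c$.
\end{theorem}

\begin{proof}
Let $\rho=\kappa^{-7}/C_1$, with $C_1$ a large constant, and let $r=\eta\rho^2/2$. Fix a unit reference cost $\bar c$ with $\kappa(\bar c)\le\kappa$. Denote its KKT pair by $(\bar x,\bar\lambda)$, and use its active set to define $G$.

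Let $S$ be the set of first moments of functionals $L$ on polynomials of degree at most $2d$ such that
\[
L(1)=1,\qquad L(\|G\|^2)=0,\qquad L(q^2)\ge0,\qquad L\bigl((r^2-\|x-\bar x\|^2)q'^2\bigr)\ge0
\]
for $\deg q\le d$ and $\deg q'\le d-1$. The set $S$ has size at most $C$, lies in $\bar x+r\mathbb B$, and contains all zeros of $G$ in this ball. By Cauchy--Schwarz, $L(G)=0$.

\emph{Step 1: if $\|c-\bar c\|\le2\rho$, then $c^\top x\ge f^\star(c)$ on $S$.}
Let $H$ be the Hessian of the Lagrangian and $J$ the Jacobian at the reference pair. The bound on $DF_{\bar c}^{-1}$ shows that the singular values of $J$ are at least $1/\kappa$. Together with the second-order necessary condition, it also gives $H\succeq I/\kappa$ on $\ker J$. Since $\|H\|\le C\kappa$, splitting vectors along $\ker J$ and its orthogonal complement gives
\[
H+2\mu J^\top J\succeq I/(2\kappa)\qquad\text{for some }\mu\le C\kappa^5.
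\]

Near the reference pair, $DF_c$ is $C\kappa$-Lipschitz and independent of $c$. By the Newton--Kantorovich theorem, the system with cost $c$ and constraints $G$ has a zero $(x_c,\lambda_c)$ within $4\kappa\rho$ of that pair. The inactive constraints stay positive, so $x_c\in K$.

Expand
\[
p=c^\top(x-x_c)-\lambda_c^\top G(x)+\mu\|G(x)\|^2
\]
in $v=x-x_c$. It has no constant or linear term, and its coefficients are at most $C\kappa^5$. Its Hessian at $v=0$ differs from $H+2\mu J^\top J$ by at most $C\kappa^6\rho$, so it is at least $I/(4\kappa)$.

Put $s^2=2r^2+2(4\kappa\rho)^2$. Then $s^2-\|v\|^2-2(r^2-\|x-\bar x\|^2)$ is SOS. By induction, $L(v^{2\nu})\le s^{2|\nu|-2}L(\|v\|^2)$ for $1\le|\nu|\le d$. Cauchy--Schwarz then gives $|L(v^\nu)|\le s^{|\nu|-2}L(\|v\|^2)$ for $2\le|\nu|\le2d$. For large $C_1$, therefore,
\[
L(c^\top x)-c^\top x_c=L(p)\ge\Bigl(\frac1{8\kappa}-C\kappa^5s\Bigr)L(\|v\|^2)\ge0.
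\]

\emph{Step 2: pushing outward.}
Let $R_{\bar c}=\{x-\eta e:x\in S,\ \|e\|\le1,\ \|e-\bar c\|\le\rho\}$. We claim that every unit cost $c$ is at least $f^\star(c)-\eta$ on this set. For $\|c-\bar c\|\le2\rho$ this follows from Step 1. Otherwise $\|c-e\|\ge\rho$, so $c^\top e\le1-\rho^2/2$ and
\[
c^\top(x-\eta e)\ge c^\top\bar x-r-\eta+\eta\rho^2/2\ge f^\star(c)-\eta.
\]
Hence $R_{\bar c}\subset\conv K+\eta\mathbb B$.

\emph{Step 3: covering.}
Choose at most $C(\rho r)^{-n}$ reference costs so that every unit $c$ with $\kappa(c)\le\kappa$ has a reference with the same active set, $\|c-\bar c\|\le\rho$ and $\|x^\star(c)-\bar x\|\le r$. Cover $K$ by at most $C\eta^{-n}$ balls of radius $\eta$ centered in $K$. Let $R$ be the convex hull of these balls and of the sets $R_{\bar c}$.

The convex hull of $M$ nonempty bounded semidefinite sets of size at most $C$ has size $O(M)$: homogenize each inequality with a nonnegative weight and let the weights sum to one \cite{HN}. This gives the size bound. Finally, $x^\star(c)-\eta c$ belongs to $R$, and it is the unique minimizer on the larger set $\conv K+\eta\mathbb B$.
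\end{proof}

\begin{remark}[Relation with the literature]
Step 1 is a local exactness argument of a familiar kind; compare \cite{HN,CZ}. Step 2 is what removes the dependence on other local minima. The offset $\eta c$ is known, so it can also be subtracted afterwards. By Proposition~\ref{prop:fail}, a relaxation with zero offset need not exist.
\end{remark}

\section{A convex set that is hard to approximate}\label{sec:approx}

This section proves the geometric lower bound. We hide the form $\CL$ in a linear cost so that, after averaging, every small relaxation treats it as if it had to be SOS. Applying $\CL$ directly to four variable linear forms in $m$ variables would take about $m^4$ monomials. To obtain an exponent linear in the dimension, we must use only $O(m)$ coordinates.

\subsection{Description of the set}

Fix an integer $m>340$, and put $q=16m+4$ and $T=170$. Let $\cP_k$ be the space of real polynomials in $t$ of degree at most $k$, identified with their coefficient vectors. Put $\cV_k=(\R^{q+1}\times\cP_k)^4$. We write its elements as $w=(w_0,\dots,w_q,\tilde w)$, with $w_j\in\R^4$ and $\tilde w\in\cP_k^4$. Componentwise multiplication of numbers and of polynomials is a bilinear map
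\[
\cV_{3m}\times\cV_m\to\cV_{4m},\qquad(\theta,z)\mapsto\theta\star z.
\]

Let $\zeta=(y,z^1,\dots,z^T)\in\cV_{4m}\times(\cV_m)^T=\R^p$. For $0\le j\le q$, the $j$-th \emph{group} consists of the components of $w_j$, $w_{j+1}$ and $\tilde w(j)$, as $w$ runs over $y,z^1,\dots,z^T$; we omit $w_{q+1}$. Each group has at most $12(T+1)$ linear forms in $\zeta$. Let $\Phi(\zeta)$ list all products of one to four forms from a common group, with repetitions allowed. Define
\[
Z=\Phi([-1,1]^p).
\]
Both $p$ and the number of components of $\Phi$ are at most an absolute constant times $m$.

\begin{theorem}[Approximation lower bound]\label{th:approx}
For all sufficiently small $\eps>0$, depending on $m$, every semidefinite set within Hausdorff distance $\eps$ of $\conv Z$ has size at least $\eps^{-(m-340)/850}$.
\end{theorem}

We first describe the costs used in the proof. Encode $P\in\cP_{4m+1}^4$ as
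\[
\enc(P)=\bigl(P(0),\dots,P(q),\ P(t+1)-P(t)\bigr)\in\cV_{4m}.
\]
The image $\mathcal L$ of this map is the zero set of
\[
Q(w)=\sum_{j<q}\|w_{j+1}-w_j-\tilde w(j)\|^2.
\]
Let $l_j$ be the Lagrange weights that recover the value at $1/2$ of a polynomial in $\cP_q$ from its values at $0,\dots,q$. Put $U(w)=\sum_jl_j\CL(w_j)$. Since $\deg\CL(P)\le q$,
\begin{equation}\label{eq:secret}
U(\enc(P))=\CL(P(1/2))\ge0.
\end{equation}

Let $0<\delta\le1$, $\|\theta^k\|\le1$ and $\|\bar y\|_\infty\le1$. By the choice of the groups, there is an affine function $f$, with coefficients bounded by $C$, such that
\begin{equation}\label{eq:f}
f(\Phi(\zeta))=\delta^5U(w)+Q(w),\qquad w=y-\bar y+\sum_k\theta^k\star z^k.
\end{equation}
For $\zeta$ in the cube, $U(w)\ge-C\dist(w,\mathcal L)$ and $Q(w)\ge\dist(w,\mathcal L)^2/C$. Hence
\begin{equation}\label{eq:valid}
f\ge-C\delta^{10}\quad\text{on }\conv Z.
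\end{equation}

Finally, put $\mathcal L_0=\{\enc(P):P(1/2)=0\}$. For $v\in\R^4$, let $ev=(v,\dots,v,0)$ be the encoding of the constant $v$.

\subsection{Smoothing}

The first lemma says that a few values of $P$ at integers, and a few values of its finite difference anywhere, do not determine $P(1/2)$.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $\psi\in\cP_m$ have norm one, and let $S\subset\{0,\dots,q\}$ have at most $m$ elements. There are $P,\vartheta\in\cP_{3m}$ of norm at most $C$ with
\[
P(1/2)=1,\qquad P|_S=0,\qquad P(t+1)-P(t)=\vartheta(t)\psi(t).
\]
\end{lemma}

\begin{proof}
By compactness, it suffices to fix $S$ and a sequence $\psi_i\to\psi$ of unit polynomials, and to find bounded solutions for large $i$. Factor $\psi_i=\phi_i\chi_i$ over $\R$, where $\chi_i\to1$ collects the roots that escape to infinity, and $\phi_i\to\psi$ has the same degree as $\psi$.

Put $B_i(t)=\chi_i(t)\chi_i(t-1)$. Let $I_i$ be the Hermite interpolant of $\sin^2(\pi t)/B_i(t)$ at the zeros, with multiplicity, of
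\[
\phi_i(t)\phi_i(t-1)(t-\tfrac12)\prod_{j\in S}(t-j).
\]
The nodes stay bounded and the interpolated functions converge locally uniformly in $\mathbb C$. By Hermite's integral formula, the real polynomials $I_i$ are bounded.

The polynomial $P_i=B_iI_i$ has degree at most $3m$ and agrees with $\sin^2(\pi t)$ at these nodes. Thus $P_i(1/2)=1$ and $P_i|_S=0$. By periodicity, $\phi_i$ divides $P_i(t+1)-P_i(t)$. So does $\chi_i$, which divides both terms. The two factors are coprime for large $i$, so $\psi_i$ divides the difference. The quotient is bounded because multiplication by $\psi$ is injective on $\cP_{3m}$.
\end{proof}

\begin{lemma}[Rank]\label{lem:rank}
For $\xi\in\cV_{4m}$, let $\sigma(\xi)$ be the $(m+1)$-th largest singular value of the bilinear form $\langle\xi,\theta\star z\rangle$. Let $\xi^0$ be the orthogonal projection of $\xi$ on $\mathcal L_0$. Then
\[
\|e^\top\xi\|_\infty\le C\bigl(\sigma(\xi)+\|\xi^0\|\bigr).
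\]
\end{lemma}

\begin{proof}
The form is block diagonal. Work in one of the four components. At most $m$ of its scalar blocks $\xi_j$ exceed $\sigma(\xi)$ in absolute value; let $S$ index them. Its polynomial block has $m+1$ singular values. So some unit $\psi\in\cP_m$ satisfies $|\langle\tilde\xi,\vartheta\psi\rangle|\le\sigma(\xi)\|\vartheta\|$ for all $\vartheta\in\cP_{3m}$.

The polynomial $P$ of Lemma~\ref{lem:interp} then has $|\langle\xi,\enc(P)\rangle|\le C\sigma(\xi)$. Also, $\enc(1)-\enc(P)$ is a bounded element of $\mathcal L_0$. This bounds $\langle\xi,\enc(1)\rangle$, which is the corresponding component of $e^\top\xi$.
\end{proof}

From now on, functions of $y$ are bounded, Borel, matrix-valued and $2$-periodic in each coordinate. They may also depend on some of the $z^k$. All $L^2$ norms use uniform probability measures and the Frobenius norm.

Let $z$ be uniform in the cube of $\cV_m$ with coordinates in $[-1,1]$. Let $\theta$ be uniform in a ball about zero in $\cV_{3m}$, of radius at most one and so small that $\|\theta\star z\|_\infty\le1/(4T)$. Let $\ell$ have a smooth density on $\mathcal L_0$ supported in $\|\ell\|_\infty\le1/(4T)$. These variables are independent. Define
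\[
(\cM_\theta G)(y)=\mathbb E_{z,\ell}\,G(y-\theta\star z+\ell,\ z).
\]

Since $e$ has integer entries, $v\mapsto G(y+ev)$ is $2$-periodic. Let $\Pi_DG(y)$ be the value at $v=0$ of its Fourier series truncated to degree $D$ in each variable. In $L^2$, the operator $\Pi_D$ keeps exactly the frequencies $\xi$ with $\|e^\top\xi\|_\infty\le\pi D$. The operator $\Pi_0$ averages over $v$. Both commute with $\cM_\theta$.

\begin{lemma}[Smoothing]\label{lem:smooth}
For $D\ge1$, we have $\mathbb E_\theta\|(1-\Pi_D)\cM_\theta G\|_{L^2}^2\le CD^{-m}\|G\|_{L^2}^2$.
\end{lemma}

\begin{proof}
The Fourier coefficient of $\cM_\theta G$ at $\xi$ is
\[
\mathbb E_\ell\exp(i\langle\xi,\ell\rangle)\cdot
\mathbb E_z\bigl[\widehat G(\xi,z)\exp(-i\langle\xi,\theta\star z\rangle)\bigr].
\]
The first factor has modulus at most $\min(1,C\|\xi^0\|^{-m})$.

The second is the image of $\widehat G(\xi,\cdot)$ under an operator $L^2(z)\to L^2(\theta)$ of norm at most $\min(1,C\sigma(\xi)^{-m/2})$. To see this, use singular vectors as coordinates and enlarge both domains to cubes. The operator becomes a tensor product. By Plancherel's theorem, a factor with singular value $\sigma$ has norm at most $(2\pi/\sigma)^{1/2}$. Use this for the $m$ largest singular values, and bound the other factors by constants.

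If $\|e^\top\xi\|_\infty>\pi D$, then $\sigma(\xi)$ or $\|\xi^0\|$ is at least $D/C$, by Lemma~\ref{lem:rank}. Parseval's identity concludes the proof.
\end{proof}

\subsection{Removing smooth squares}

Apply Lemma~\ref{lem:signed} to $\CL$ with $k=173$. For large $D$, put
\[
\delta=D^{-17},\qquad\eps=\delta^{10}=D^{-170},\qquad
(\Lambda G)(y)=\sum_ia_iG(y+\delta ev_i).
\]
Call a function \emph{invariant} if it is unchanged by the translations $y\mapsto y+ev$.

\begin{lemma}[Square plus positive remainder]\label{lem:peel}
Suppose $G\succeq0$ and $\Pi_0G\preceq V$, where $V\succ0$ is invariant and $\|V\|\|V^{-1}\|\le N+1$ pointwise. Then $G=S+G'+E$, where pointwise
\[
\Lambda S\succeq-C\eps V,\qquad
0\preceq G'\preceq\frac{81}{D}V,\qquad
\|E\|\le(N+2)\|(1-\Pi_D)G\|.
\]
The constant does not depend on the order of the matrices.
\end{lemma}

\begin{proof}
Put $W=81D^4V$ and $H=W^{-1/2}(\Pi_DG)W^{-1/2}$. The Dirichlet kernel is bounded by $81D^4$, so $\|H\|\le1$. As a function of $v$, $H(y+ev)$ is a trigonometric polynomial of degree at most $D$. Bernstein's inequality bounds its partial derivatives of order $j$ by $(\pi D)^j$.

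Put $\eta=D^{-5}$. Choose a smooth function $h$ supported in $[\eta/2,2]$, with $0\le h(t)\le\sqrt t$ there, $h(t)=\sqrt t$ on $[\eta,1]$, and $|h^{(j)}|\le C_j\eta^{-j}$. Write $H=H_+-H_-$ for the positive and negative parts, and define
\begin{gather*}
S=W^{1/2}h(H)^2W^{1/2},\qquad G'=W^{1/2}\bigl(H_+-h(H)^2\bigr)W^{1/2},\\
E=(1-\Pi_D)G-W^{1/2}H_-W^{1/2}.
\end{gather*}
Then $0\preceq G'\preceq\eta W$. Since $G\succeq0$, we have $\|H_-\|\le\|W^{-1}\|\|(1-\Pi_D)G\|$. This gives the bound on $E$.

By Fourier inversion, $h(H)=\int\widehat h(s)\exp(isH)\,ds$. Duhamel's formula bounds the $v$-derivatives of order $j$ of the unitary matrix $\exp(isH)$ by $C_j(1+|s|)^jD^j$. Moreover, $\int|\widehat h(s)|(1+|s|)^jds\le C_j\eta^{-j-2}$. So the derivatives of $h(H)$ of order $j\ge1$ are at most $C_jD^{16j}$.

It follows that, at the points $v_i$, the function $v\mapsto h(H(y+\delta ev))$ is within $CD^{-174}$ of its Taylor polynomial $Y$ of degree $173$. For each vector $x$, the polynomial $x^\top Y^2x=\|Yx\|^2$ is SOS, so $\sum a_iY(v_i)^2\succeq0$. As $\|h(H)\|\le1$, we get $\Lambda(h(H)^2)\succeq-CD^{-174}I$. Conjugating by the invariant matrix $W^{1/2}$ gives the bound on $\Lambda S$.
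\end{proof}

The remainder $G'$ need not be smooth. It is positive semidefinite, however, so it can be smoothed and decomposed again. This is the reason for the $T$ blocks of variables.

\begin{proof}[Proof of Theorem~\ref{th:approx}]
Let $R$ be within $\eps$ of $\conv Z$ and be defined by a map $\mathbf A$ of size $N$. Suppose that $N\le\eps^{-(m-340)/850}$, that is,
\begin{equation}\label{eq:small}
N^{5/2}D^{-m/2}\le\eps.
\end{equation}

\emph{Normalization.}
Using a fine grid, choose a Borel map $\zeta\mapsto(x(\zeta),x'(\zeta))$ with finitely many values such that
\[
\|x(\zeta)-\Phi(\zeta)\|\le2\eps,\qquad A(\zeta):=\mathbf A(x(\zeta),x'(\zeta))\succeq0.
\]
Extend it periodically in $y$ from the half-open cube. Discard the common kernel of the matrices $A(\zeta)$, and choose a matrix of largest determinant in their convex hull. After a congruence, this matrix is $I$. Its optimality gives $\operatorname{tr}A(\zeta)\le N$, so $0\preceq A\preceq NI$. If all $A(\zeta)$ vanish, \eqref{eq:psd} below is trivial.

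\emph{Iteration.}
Draw independent $\theta^1,\dots,\theta^T$. Let $\cM_k$ be $\cM_{\theta^k}$, acting on $(y,z^k)$. Put $A_0=A$, $V_0=\Pi_0A+I$ and $V_k=\cM_kV_{k-1}$. Each $V_k$ is invariant, and $I\preceq V_k\preceq(N+1)I$.

Apply Lemma~\ref{lem:peel} successively to $G=\cM_kA_{k-1}$, with $V=(81/D)^{k-1}V_k$. This gives
\[
\cM_kA_{k-1}=S_k+A_k+E_k,\qquad
\Lambda S_k\succeq-C\eps V_k,\qquad
0\preceq A_k\preceq(81/D)^kV_k.
\]
The function $A_{k-1}$ does not depend on $\theta^k$, and its Frobenius norm is at most $2N^{3/2}$. By Lemma~\ref{lem:smooth} and \eqref{eq:small}, the mean of $\|E_k\|$ over all its variables and over the $\theta$'s is at most $C\eps$.

Put $\bar A=\cM_T\cdots\cM_1A$. Then
\[
\bar A=A_T+\sum_{k=1}^T\cM_T\cdots\cM_{k+1}(S_k+E_k).
\]
The operators $\cM_k$ preserve the semidefinite order, commute with $\Lambda$, and do not increase the mean norm. Also $(81/D)^T\le C\eps$. Hence $\Lambda\bar A\succeq-C\eps V_T-\omega I$, for a scalar function $\omega\ge0$ of $y$ and the $\theta$'s with mean at most $C\eps$.

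The set $\|y\|_\infty\le1/4$ has measure at least $1/C$. We can therefore fix the $\theta^k$ and a point $\bar y$ in this set such that
\begin{equation}\label{eq:psd}
\Lambda\bar A(\bar y)+C_1\eps V_T(\bar y)\succeq0
\end{equation}
for a constant $C_1$.

\emph{A feasible point that is too low.}
The matrix $V_T(\bar y)$ is a sum of two averages of values of $A$. After division by $1+2C_1\eps$, the left side of \eqref{eq:psd} is an affine combination of values of $A$. The same combination $\hat x$ of the points $x(\zeta)$ therefore lies in $R$.

Take $f$ from \eqref{eq:f}, with these $\theta^k$ and $\bar y$. The average $\bar A(\bar y+\delta ev_i)$ involves points with
\[
y=\bar y+\delta ev_i-\sum_k\theta^k\star z^k+\sum_k\ell^k.
\]
For small $\delta$ they lie inside the cube, so the periodic extension plays no role. At these points, $w=\delta ev_i+\sum_k\ell^k$ encodes a polynomial with value $\delta v_i$ at $1/2$. By \eqref{eq:secret}, $f(\Phi(\zeta))=\delta^9\CL(v_i)$. Thus
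\[
f(\hat x)=\delta^9\sum_ia_i\CL(v_i)+O(\delta^{10}).
\]
The sum is a negative constant. But $f\ge-C\delta^{10}$ on $R$, by \eqref{eq:valid} and the Hausdorff bound. This is a contradiction for small $\delta$.
\end{proof}

\begin{remark}[Relation with the literature]
The use of a non-SOS form at an infinitesimal scale is Scheiderer's \cite{Sch}. The passage from arbitrary relaxations to squares of low degree follows the strategy of \cite{LRS}, and rescaling semidefinite lifts goes back to \cite{BDP}. On the Boolean cube, \cite{BI} writes a smoothed positive matrix function as a square plus a small positive remainder; Lemma~\ref{lem:peel} is a continuous decomposition of the same type. Identity \eqref{eq:secret} is the multiplication rule for Shamir's secret sharing \cite{Sha,BGW}. The finite-difference encoding and Lemma~\ref{lem:rank} are what keep the dimension linear in $m$.
\end{remark}

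\section{The complexity of hybrid methods}\label{sec:main}

We now combine the preceding results.

\subsection{Statement of the bounds}

\begin{theorem}[Size of the first phase]\label{th:main}
\leavevmode
\begin{enumerate}
\item For every $K$ as in \eqref{eq:pop} and every $\kappa\ge1$, we have $N_\alpha(K,\kappa)\le C\kappa^{27n}$.
\item There is an absolute constant $C_0$ with the following property. For every $n\ge C_0$, there is an explicit compact set $K_n\subset\R^n$ such that
\[
N_{\rm cv}(K_n,\kappa)\ge\kappa^{n/C_0}
\]
for all sufficiently large $\kappa$, depending on $n$. The set $K_n$ is defined by $n$ constraints of degree at most $12$ with integer coefficients, and satisfies LICQ everywhere.
\end{enumerate}
\end{theorem}

Three points delimit the scope of the theorem.
\begin{itemize}
\item Item 1 bounds the size of the relaxation, not the work needed to construct it. The accuracy to which it must be solved still depends on the other local minima. Global optimality follows from the assumption $\kappa(c)\le\kappa$, not from the $\alpha$-test alone.
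\item Item 2 concerns Newton's method as used in \cite{ABKMT}, started at a minimizer of the relaxation. It covers every switching test and every starting multiplier. It does not cover other local methods or other rules for extracting a point.
\item The constant $C_0$ is very large, and we have not tried to reduce it.
\end{itemize}

\subsection{A trap for Newton's method}

Newton's method can converge from far away, so Theorem~\ref{th:approx} does not apply directly. We add variables that make a single long step fatal to convergence.

Let $\Gamma$ apply $t\mapsto3t-4t^3$ to each coordinate. It maps both $[-1,1]^p$ and $[-\frac12,\frac12]^p$ onto $[-1,1]^p$. Put $\Psi(\zeta)=(\Phi(\Gamma(\zeta)),\|\zeta\|^2)$. The variables are $u=(\zeta,t)$, where $t=(t',t'')$ is split like $\Psi$, and scalars $s,w,b_2,\dots,b_5$. With $g=s-\|u\|^2$, define $K_n$ by
\begin{gather*}
1-\zeta_i^2\ge0,\qquad w(1-w)\ge0,\qquad t-\Psi(\zeta)=0,\qquad g=0,\\
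b_j-w^j=0\quad(j=2,3,4),\qquad b_5-w^5-wg^2=0.
\end{gather*}
Choose $m$ as large as possible and append zero components to $\Phi$, so that there are exactly $n$ variables. Then $m$ is at least an absolute constant times $n$. The equations are triangular in the variables other than $(\zeta,w)$, so LICQ holds.

Let $\eps$ be small and put $\tau=\eps^3$. Define the monic quintic $\varphi(w)=\sum_{j=1}^5\varphi_jw^j$ by
\[
\varphi'(w)=5w(w-\tau)(w-3\tau)(w-4\tau).
\]
Its unique minimizer on $[0,1]$ is $\tau$, because $\varphi(4\tau)-\varphi(\tau)=18\tau^5$. Also $\varphi''(\tau)=30\tau^3$. Let $\omega$ be the linear form $\varphi_1w+\sum_{j\ge2}\varphi_jb_j$.

Call $(a,\zeta^\star)$ \emph{admissible} if $\|a\|\le1$ and $\zeta^\star\in[-\frac12,\frac12]^p$ minimizes $a^\top\Phi(\Gamma(\zeta))$ on $[-1,1]^p$. Every such $a$ belongs to an admissible pair. To the pair we associate the cost
\begin{equation}\label{eq:cost}
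a^\top t'+\eps\bigl(t''-2\zeta^{\star\top}\zeta\bigr)+\omega.
\end{equation}
Its norm lies in $[1,C]$. On $K_n$ it equals, up to a constant, $f(\zeta)+\varphi(w)$, where
\[
f(\zeta)=a^\top\Phi(\Gamma(\zeta))+\eps\|\zeta-\zeta^\star\|^2.
\]
So the minimizer is unique, with $\zeta=\zeta^\star$ and $w=\tau$. No inequality is active there, and all have value at least $\tau/2$. The Jacobian of the equations has a uniformly bounded right inverse, the multipliers are bounded, and the reduced Hessian is at least $\tau^3/C$. Therefore the cost \eqref{eq:cost} satisfies
\begin{equation}\label{eq:kappa}
\kappa(c)\le C\tau^{-3}=C\eps^{-9}.
\end{equation}

\begin{lemma}[Convergence forces proximity]\label{lem:trap}
Let $\eps$ be sufficiently small. Suppose that the Newton iterates for the cost \eqref{eq:cost} are defined and that their primal parts converge to the minimizer. Then the starting point satisfies
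\[
\|u_0-(\zeta^\star,\Psi(\zeta^\star))\|\le C\eps^2.
\]
\end{lemma}

\begin{proof}
Denote the multipliers of $t-\Psi(\zeta)$, of $g$ and of the $b_j$-equations by $\lambda$, $\lambda_g$ and $\mu_j$. A subscript $k$ denotes the value at the $k$-th iterate.

\emph{All steps in $u$ are short.}
The stationarity equation in $b_j$ is $\mu_j=\varphi_j$. It is linear, so it holds for all $k\ge1$. The linearization of $g$ at one iterate vanishes at the next, so
\begin{equation}\label{eq:g}
g_{k+1}=-\|u_{k+1}-u_k\|^2\qquad(k\ge0).
\end{equation}
For the same reason, the linearization of $g^2$ takes the value $-g_k^2$ at the next iterate.

The stationarity equation in $w$ is $\varphi_1+\sum_{j\ge2}j\mu_jw^{j-1}+\mu_5g^2=0$. For $k\ge1$ its linearization gives
\[
\varphi''(w_k)(w_{k+1}-w_k)=g_k^2-\varphi'(w_k).
\]
With $v_k=w_k/\tau-2$ and $h_k=g_k^2/(5\tau^4)\ge0$, this reads
\begin{equation}\label{eq:v}
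(4v_k^3-10v_k)\,v_{k+1}=3v_k^4-5v_k^2-4+h_k.
\end{equation}
We have the identity
\[
3v^4-5v^2-4-2(4v^3-10v)=(v-2)^2(3v^2+4v-1).
\]
So $v_k\ge2$ implies $v_{k+1}\ge2$. By symmetry, $v_k\le-2$ implies $v_{k+1}\le-2$. Since $v_k\to-1$, we must have $|v_k|<2$ for all $k\ge1$. Equation \eqref{eq:v} then gives $h_k\le2\cdot52+24=128$. By \eqref{eq:g},
\begin{equation}\label{eq:step}
\|u_{k+1}-u_k\|\le6\tau\qquad(k\ge0).
\end{equation}

\emph{The iterates are almost stationary.}
Put $\nu=\lambda_g-2\mu_5wg$, and let $c_t,c_\zeta$ be the corresponding parts of the cost. The stationarity equations in $s$, $t$ and $\zeta$ are
\[
\nu=0,\qquad c_t-\lambda+2\nu t=0,\qquad c_\zeta+D\Psi(\zeta)^\top\lambda+2\nu\zeta=0.
\]
For $k\ge1$, linearizing the first gives $\nu_{k+1}=2g_k(w_{k+1}-w_k)-2w_{k+1}g_{k+1}$. Thus $|\nu_k|\le1$ for $k\ge2$. Since the linearization of $\nu$ vanishes at the next iterate, the other two equations give
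\begin{gather*}
\lambda_{k+1}=c_t+2\nu_k(t_{k+1}-t_k),\\
c_\zeta+D\Psi(\zeta_k)^\top\lambda_{k+1}
+\bigl(\nabla^2(\lambda_k^\top\Psi)(\zeta_k)+2\nu_kI\bigr)(\zeta_{k+1}-\zeta_k)=0.
\end{gather*}
By \eqref{eq:step}, $\|\lambda_k-c_t\|\le12\tau$ for $k\ge3$. As $\nabla f=c_\zeta+D\Psi^\top c_t$, there is a constant $C_1$ with $\|\nabla f(\zeta_k)\|\le C_1\tau$ whenever $k\ge3$ and $\zeta_k\in[-1,1]^p$.

\emph{Backward induction.}
We have $\nabla f(\zeta^\star)=0$ and $\nabla^2f(\zeta^\star)\succeq2\eps I$. Hence $\|\nabla f(\zeta)\|\ge\eps\|\zeta-\zeta^\star\|$ within distance $\eps/C$ of $\zeta^\star$.

Suppose $k\ge3$ and $\|\zeta_{k+1}-\zeta^\star\|\le C_1\eps^2$. By \eqref{eq:step}, $\zeta_k$ lies in that neighborhood, so $\|\zeta_k-\zeta^\star\|\le C_1\tau/\eps=C_1\eps^2$. The bound holds for large $k$ by convergence, hence for $k=3$. By \eqref{eq:step} again, $\|\zeta_0-\zeta^\star\|\le C\eps^2$.

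Finally, $t_1=\Psi(\zeta_0)+D\Psi(\zeta_0)(\zeta_1-\zeta_0)$ and $\|t_1-t_0\|\le6\tau$. This gives the bound on $t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Item 1.}
Apply Theorem~\ref{th:locate} with $\eta=\kappa^{-6}/C_1$, where $C_1$ is large. The size is at most $C\kappa^{27n}$, and $\|\hat x-x^\star\|=\eta$. The threshold $1/(2\kappa)$ therefore identifies the active set.

The singular values of $J(\hat x)$ are at least $1/(2\kappa)$, and $\|c-J(\hat x)^\top\lambda^\star\|\le C\kappa\eta$. So $\hat z=(\hat x,\lambda(\hat x))$ is within $C\kappa^2\eta$ of $z^\star$.

Near $z^\star$, all derivatives of $F_c$ are bounded by $C\kappa$. In a ball of radius $\kappa^{-2}/C$ about $z^\star$, it follows that $\|DF_c^{-1}\|\le2\kappa$ and that $z^\star$ is the only zero. At $\hat z$ we thus have $\gamma\le C\kappa^2$ and $\beta\le C\kappa^4\eta$. For large $C_1$ the $\alpha$-test succeeds. The zero given by Proposition~\ref{prop:alpha} lies in that ball, so it is $z^\star$.

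\medskip
\emph{Item 2.}
Let $R$ have size $N$ and the property defining $N_{\rm cv}(K_n,\kappa)$. By \eqref{eq:kappa}, we can choose $\eps=C\kappa^{-1/9}$ so that all costs \eqref{eq:cost} have condition number at most $\kappa$. For each admissible pair, let $X(a,\zeta^\star)\in R$ be a minimizer from which Newton's method converges. By Lemma~\ref{lem:trap}, its $u$-part is within $C\eps$ of $(\zeta^\star,\Psi(\zeta^\star))$.

We have no bound on the value of $\omega$ at these points, but we can compare its values. The points $X(a,\zeta^\star)$ and $X(0,\zeta^\star)$ have $u$-parts within $C\eps$ of each other. Each is optimal for its own cost, so their values of $\omega$ differ by at most $C\eps$. The same conclusion holds for $X(0,\zeta^\star)$ and $X(0,0)$, whose $u$-parts are bounded and whose costs on $u$ have norm at most $C\eps$. With $\omega_0=\omega(X(0,0))$, we obtain
\[
|\omega(X(a,\zeta^\star))-\omega_0|\le C_2\eps
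\]
for all admissible pairs.

Choose $C_3$ to bound all their $u$-parts. Let $R'$ be the projection on $t'$ of
\[
\{x\in R:\ \omega(x)\le\omega_0+C_2\eps,\ \|u\|\le C_3\}.
\]
This is a semidefinite set of size at most $N+n+2$. It contains the $t'$-part of every $X(0,\zeta^\star)$. Hence every point of $Z$, and of $\conv Z$, is within $C\eps$ of $R'$.

Conversely, let $t'\in R'$ and $\|a\|=1$. Comparing a preimage of $t'$ with the minimizer $X(a,\zeta^\star)$ gives $a^\top t'\ge\min_{z\in Z}a^\top z-C\eps$. So $t'$ is within $C\eps$ of $\conv Z$.

Theorem~\ref{th:approx} now yields $N+n+2\ge(C\eps)^{-(m-340)/850}$. For $m\ge680$ and large $\kappa$, this implies $N\ge\kappa^{m/16000}$. Since $m$ is at least an absolute constant times $n$, the result follows.
\end{proof}

\section{Conclusions}

For fixed constraints and linear costs, in a large fixed dimension $n$, the worst-case size of a semidefinite warm start for Newton's method is $\kappa^{\Theta(n)}$ as $\kappa\to\infty$. A hybrid method can solve a family of problems on which no semidefinite relaxation is exact. Its first phase, however, cannot in general improve on a grid by more than a constant factor in the exponent.

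The sharp exponent remains open, as does the least dimension in which semidefinite approximation requires size polynomial in $1/\eps$. It is also open whether a damped local method admits substantially smaller relaxations.

\end{document}
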